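# The sharp threshold for detecting a regime shift in a large unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a rank-one variation in time of a large covariance matrix can be detected if the time-averaged covariance is unknown. The observations are independent and Gaussian, their number is proportional to the dimension, the population spectrum has a limit, and the direction of the change is uniformly random in whitened coordinates. Below an explicit threshold, no rotation-invariant test is consistent. This includes every test built from the eigenvalues and eigenvector overlaps of time windows. Above the threshold, the top eigenvalue of a matrix built from the data and the time profile detects the change. Its top eigenvector recovers the changing factor with the best accuracy available to an invariant estimator. For every limiting spectrum, the threshold lies strictly below that of the Fisher matrix.

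## I. Introduction

Do the correlations of a large system stay constant in time? With $N$ variables and $T$ observations, the sample covariance matrices of two periods differ substantially whenever $q=N/T$ is not small, even if nothing has changed. A real change must be recognized against this noise, usually with no knowledge of the underlying covariance $C$.

Bun, Bouchaud and Potters [1] computed the mean eigenvector overlaps between two disjoint periods of a stationary series. Riabov, Tikhonov and Bouchaud [2] extended the computation to intersecting periods, motivated by sliding windows and abrupt changes of regime. These formulas describe the null hypothesis. They leave open how weak a change can be seen, however the windows are chosen and combined.

For rank-one changes, two versions of this question are understood. When $C$ is known, there is a transition of Baik–Ben Arous–Péché type [3,4], and the problem is closely related to phase retrieval with Gaussian design [5,6]. When $C$ is unknown, the standard remedy is to eliminate it by using the eigenvalues of the Fisher matrix $W_2^{-1}W_1$ of two periods, as in the "fleeting modes" of Ref. [7]. Nadakuditi and Silverstein [8] located the transition of its top eigenvalue. Johnstone and Onatski [9] proved that no test based on these eigenvalues is consistent below that transition.

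The Fisher eigenvalues, however, discard what the data say about $C$. Such information is known to improve tests on means [10]. To our knowledge, the true detection threshold for a covariance change with general unknown $C$ has not been determined.

We compute it here, for Gaussian data and a random direction of change. In terms of the signal strength $\beta$ defined below, the threshold is $\beta=1$ for known $C$ and $\beta(1-q)=1$ for the Fisher matrix. We prove that for rotation-invariant procedures it is $\beta\mathfrak e=1$. The efficiency $\mathfrak e$ is an explicit functional of the sample spectrum, with $(1-q)_+<\mathfrak e\le1$. The result allows any bounded time profile, $N>T$, and outliers of any size in $C$, such as a market mode.

## II. Model

We observe an $N\times T$ matrix $X$ with columns $x_1,\dots,x_T$. Let $v$ be uniform on the unit sphere of $\mathbb R^N$. Given $v$, the columns are independent, with

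$$
\mathbb P_0:\ x_t\sim\mathcal N(0,C),\qquad
\mathbb P_1:\ x_t\sim\mathcal N\big(0,\;C^{1/2}(I+\theta_t vv^\top)C^{1/2}\big).\tag{1}
$$

We make three assumptions.

- **(A1)** $N/T\to q\in(0,\infty)$.
- **(A2)** $C$ is positive definite, and its spectral distribution converges weakly to a probability measure on $(0,\infty)$.
- **(A3)** The deterministic profile satisfies $\sum_t\theta_t=0$ and $\kappa\le1+\theta_t\le1/\kappa$ for a fixed $\kappa>0$. The empirical law of $1+\theta_t$ converges to a law $\nu_2$.

The centering makes $C$ the time-averaged covariance under both hypotheses. A step function $\theta$ describes a sudden shift. Set

$$
\beta:=\lim\frac1N\sum_t\theta_t^2,\qquad D:=\operatorname{diag}(1+\theta_t),\qquad Z:=C^{-1/2}X,\qquad w:=Z^\top v .
$$

Thus $\nu_2$ has mean $1$ and second moment $m_2:=1+q\beta$. The vector $w$ is the time series of the factor whose variance changes.

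A procedure is *invariant* if it is unchanged by $X\mapsto QX$ for orthogonal $Q$, that is, if it depends only on $X^\top X$. All eigenvalues and eigenvector overlaps of all windows, weighted or intersecting, are invariant. If the eigenvectors of $C$ are unknown and Haar distributed, then $X^\top X$ is sufficient, and our impossibility results apply to all procedures.

Let $W=XX^\top/T$. Its limiting spectral law has a continuous density $\varrho$ on $(0,\infty)$ and mass $(1-1/q)_+$ at zero [11]. With $d=\min(N,T)$, write

$$
X=\sum_{i\le d}\sqrt{T\lambda_i}\;u_io_i^\top,\qquad \Lambda=(\lambda_i),\qquad \ell_i=\log\lambda_i .
$$

We choose the signs of the singular vectors at random and complete the $o_i$ at random to an orthogonal matrix $O$. For a sequence $F$ we write $\langle F\rangle=T^{-1}\sum_iF_i$. Sequences indexed by $i\le d$ are extended by zero.

## III. Whitening and the Gaussian Approximation

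This section explains the method. All proofs are in the Supplementary Material (SM).

On the joint space of $(X,v)$, the likelihood ratio is

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=f(w):=\frac{d\mathcal N(0,D)}{d\mathcal N(0,I)}(w).\tag{2}
$$

The observable likelihood ratio is its conditional expectation given $X^\top X$. We therefore need the null conditional law of $w$. The coordinates $y:=O^\top w$ have conditional variances, given $X$,

$$
a_i:=\frac TN\,\lambda_i\,u_i^\top C^{-1}u_i .
$$

These involve $C$, but they can be estimated from $\Lambda$. Define

$$
\alpha_i^\eta:=\frac1N\Big[\max(N,T)+\sum_{j\ne i}k_\eta(\ell_i-\ell_j)\Big],\qquad
k_\eta(x):=\coth\frac x2-\frac2x+\frac{2x}{x^2+\eta^2}.\tag{3}
$$

Let $p_i$ be $\alpha_i^\eta$ at $\eta=T^{-1/3}$, clipped to $[0,(2+\sqrt{T/N})^2]$. Put

$$
S:=\sum_ip_i\,o_io_i^\top=\frac1NX^\top\Xi X,\qquad \Xi:=\frac NT\sum_{i\le d}\frac{p_i}{\lambda_i}u_iu_i^\top .
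$$

Here $\Xi$ is a smoothed form of Stein's estimator of $C^{-1}$ [12–14], and $S$ is the Gram matrix of the data whitened by it.

**Proposition 1.** *Assume (A1)–(A2). Under $\mathbb P_0$, $\mathbb E\langle(a-p)^2\rangle=O(T^{-1/3})$. The empirical law of $p_1,\dots,p_T$ converges in probability to a deterministic law $\nu_1$ with mean $1$ and second moment $m_1=1+\mathfrak e/q$, where*

$$
\mathfrak e:=\frac{1-(1-q)_+^3}{3q}+\frac{4\pi^2q^2}{3}\int_0^\infty\lambda^2\varrho(\lambda)^3\,d\lambda .\tag{4}
$$

Under regularity assumptions on the spectrum, sharper estimates of each $a_i$ are due to Lin and Pan [15]. We give a direct proof that needs no such assumptions.

Variances alone do not control an exponentially large likelihood ratio. The next statement says that the conditional law of $w$ is $\mathcal N(0,S)$ to exponential accuracy.

**Proposition 2.** *Assume (A1)–(A2). Under $\mathbb P_0$ one can construct, with auxiliary randomness, a vector $\xi\in\mathbb R^T$ with the following properties.*

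1. *$(\Lambda,y,\xi)$ is independent of $O$. Given $\Lambda$, its law is invariant under each flip $(y_i,\xi_i)\mapsto(-y_i,-\xi_i)$.*
2. *$\sum_i(y_i-\sqrt{p_i}\,\xi_i)^2=o_{\mathbb P}(T)$.*
3. *Given $\Lambda$, $\xi$ has a density $h_\Lambda$ with respect to $\mathcal N(0,I)$, and $\mathbb E\log h_\Lambda(\xi)=o(T)$.*

The reason is that sample eigenvectors with nearly equal eigenvalues can be rotated among themselves at a negligible cost in entropy.

## IV. Computing the Threshold

The vector $w$ is now subject to two Gaussian constraints. The data give it the variance profile $\nu_1$, and the alternative gives it the profile $\nu_2$, in a basis in generic position. The transition occurs when the product of their variances, $(m_1-1)(m_2-1)=\beta\mathfrak e$, equals one. A threshold of this form, and a spectral method of the kind below, were derived by statistical physics methods for phase retrieval with a *known* rotation-invariant design [16].

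Our statistic is the parallel sum

$$
J:=D-D(S+D)^{-1}D,\tag{5}
$$

which equals $(S^{-1}+D^{-1})^{-1}$ when $S$ is invertible. It uses neither $C$ nor its spectrum. For $0<g\le1$, define $\omega_1(g),\omega_2(g)\ge0$ and $z(g)$ by

$$
\int\frac{p\,\nu_k(dp)}{1+\omega_kp}=g\quad(k=1,2),\qquad z(g):=\frac1g-\omega_1(g)-\omega_2(g).\tag{6}
$$

**Theorem.** *Under (A1)–(A3), the threshold for invariant procedures is*

$$
\boxed{\ \beta\left[\frac{1-(1-q)_+^3}{3q}+\frac{4\pi^2q^2}{3}\int_0^\infty\lambda^2\varrho(\lambda)^3\,d\lambda\right]=1\ }\tag{7}
$$

*in the following sense.*

**(a)** *Let $\beta\mathfrak e<1$. Every sequence of invariant tests whose level tends to zero has power tending to zero. Every invariant unit vector $\hat w\in\mathbb R^T$ satisfies $(\hat w\cdot w)^2/|w|^2\to0$ in $\mathbb P_1$-probability.*

**(b)** *Let $\beta\mathfrak e>1$. Then $z_{\max}:=\sup_gz(g)>1$, and the smallest solution $g_*$ of $z(g)=1$ lies in $(0,1)$. Under $\mathbb P_0$, $\|J\|\le1/z_{\max}+o_{\mathbb P}(1)$. Under $\mathbb P_1$, the top unit eigenvector $w_J$ of $J$ satisfies*

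$$
\|J\|\to1,\qquad (w_J\cdot w)^2/|w|^2\to1-g_*\qquad\text{in probability.}
$$

**(c)** *Let $\beta\mathfrak e>1$. For every invariant unit vector $\hat w$ and every $\varepsilon>0$,*

$$
\mathbb P_1\big((\hat w\cdot w)^2/|w|^2\ge1-g_*+\varepsilon\big)\to0 .
$$

The dates of the changes need not be known.

**Corollary.** *Assume (A1)–(A2) and fix $\kappa,\gamma>0$. Consider a family of $e^{o(T)}$ profiles with $\sum_t\theta_t=0$, $\kappa\le1+\theta_t\le1/\kappa$ and $N^{-1}\sum_t\theta_t^2\ge(1+\gamma)/\mathfrak e$. For some $c>0$, the test that rejects when $\max_\theta\|J_\theta\|>1-c$ has level tending to zero and power tending to one, uniformly over the family.*

The statistic has a simple reading in terms of windows. Since $I-J=(I+SD^{-1})^{-1}\big(I-S(I-D^{-1})\big)$, the matrix $J$ has eigenvalue one exactly when

$$
\Xi\cdot\frac1N\sum_t\frac{\theta_t}{1+\theta_t}\,x_tx_t^\top
$$

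does. One thus compares a window with signed weights to the shrunk covariance of the whole period.

## V. Examples & Conclusion

Equation (4) gives $\mathfrak e>1-q+q^2/3$ for $q\le1$, and $\mathfrak e>1/(3q)$ for $q\ge1$. Also $\mathfrak e\le1$, because $\langle a^2\rangle\le T^{-1}\operatorname{Tr}(Z^\top Z/N)^2\to1+1/q$.

For the Marčenko–Pastur density, (4) gives $\mathfrak e=1$. Hence $o(N)$ unknown factors of any strength, added to white noise, do not move the threshold.

Now take two periods with $N/T_k\to\gamma_k<1$, and let the variance of the factor be larger by a ratio $1+h$ in the first. Then

$$
q=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad \beta=\frac{h^2(\gamma_1+\gamma_2)}{(\gamma_1+\gamma_2+h\gamma_2)^2}.
$$

The Fisher threshold $h=\big(\gamma_2+\sqrt{\gamma_1+\gamma_2-\gamma_1\gamma_2}\big)/(1-\gamma_2)$ of Refs. [8,9] is then exactly $\beta(1-q)=1$. For two periods of equal length, the critical variance ratio is $(1+\sqrt{q/\mathfrak e})/(1-\sqrt{q/\mathfrak e})$:

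| $q$ | Fisher matrix | Eq. (7), any spectrum | Eq. (7), $\mathfrak e=1$ |
|---|---|---|---|
| $1/4$ | $3.73$ | $<3.65$ | $3.00$ |
| $2/5$ | $9.90$ | $<8.20$ | $4.44$ |
| $\uparrow1/2$ | $\infty$ | $<26.0$ | $5.83$ |

For $N\ge T$, every statistic invariant under all linear changes of variables is almost surely constant. The critical value of $\beta$ in (7) remains below $3q$.

We have not treated the critical case $\beta\mathfrak e=1$, non-Gaussian data, or changes of higher rank. The theorem concerns a uniformly random $v$, and it makes no claim about directions chosen adversarially with respect to $C$.

## Supplementary Material

The constants $K,c>0$ do not depend on $T$. Put $q_T=N/T$ and $A=Z^\top Z/N$, so that $a_i=o_i^\top Ao_i\in[0,\|A\|]$. Under $\mathbb P_0$ we have the standard bound

$$
\mathbb P_0\big(\|A\|^{1/2}>1+q_T^{-1/2}+x\big)\le e^{-Nx^2/2}.
$$

Moreover, $O$ is Haar distributed and independent of $(U,\Lambda,v)$, where $U=(u_1,\dots,u_d)$. With respect to the invariant measure $dU\,d\ell$, the pair $(U,\ell)$ has density proportional to

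$$
\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(|N-T|+1)/2}\ \exp\Big(-\frac T2\sum_i\lambda_i\,u_i^\top C^{-1}u_i\Big).\tag{S1}
$$

### Step 1. Estimating the variances

We prove Proposition 1. In this step all indices are at most $d$. Let $0<\eta\le1$, $\delta=1/(T\eta^2)$, $\ell_{ij}=\ell_i-\ell_j$ and $\bar q=\max(q_T,1)$. Set

$$
H_i=\frac1T\sum_{j\ne i}\frac1{\ell_{ij}},\qquad
R_i-\mathrm iI_i=\frac1T\sum_j\frac1{\ell_{ij}+\mathrm i\eta},\qquad
B_i=\frac1T\sum_{j\ne i}\Big(\coth\frac{\ell_{ij}}2-\frac2{\ell_{ij}}\Big).
$$

Then $q_T\alpha^\eta=\bar q+B+2R$. The function $\coth(x/2)-2/x$ is odd, bounded, increasing and Lipschitz, so $B_i$ is a bounded, increasing, Lipschitz function of $\ell_i$.

**Two consequences of (S1).** Integration by parts in $\ell_i$ gives Stein's identity [12],

$$
\mathbb E\big[(q_Ta_i-\bar q-B_i-2H_i)F\big]=\frac2T\,\mathbb E\,\partial_{\ell_i}F .\tag{S2}
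$$

There are no boundary terms, because the density vanishes at collisions and decays at infinity.

Next let $b_i=\mathbb E[a_i\mid\Lambda]$. Symmetrizing (S1) under the exchange of $u_i$ and $u_j$ shows that $b_i/\lambda_i\le b_j/\lambda_j$ when $\lambda_i>\lambda_j$. Since $1-e^{-x}\le x$, it follows that

$$
(b_i-b_j)/\ell_{ij}\le\max(b_i,b_j).\tag{S3}
$$

**Deterministic identities.** Let $\mu=T^{-1}\sum_i\delta_{\ell_i}$. Let $\rho_\eta$ be its convolution with the Cauchy kernel of width $\eta$, and put $\mathcal F=\pi^2\int\rho_{\eta/2}^3$.

Write $2\pi\rho_{\eta/2}=G+\bar G$, where $G(x)=\int(\eta/2-\mathrm i(x-\ell))^{-1}\mu(d\ell)$ is analytic in the upper half-plane. By residues, $\int G^3=0$ and $\int G^2\bar G=2\pi\langle(I+\mathrm iR)^2\rangle$. Hence $\langle I^2-R^2\rangle=2\mathcal F/3$.

Since $\rho_\eta$ is the Cauchy average of $\rho_{\eta/2}$ at width $\eta/2$, Jensen's inequality gives $\langle I^2\rangle=\pi^2\int\rho_\eta^2\,d\mu\le\mathcal F$. Finally, sum the identity

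$$
\sum_{i\ne j}\frac1{\ell_{ij}(\ell_i-\zeta)}=-\frac12\sum_{i\ne j}\frac1{(\ell_i-\zeta)(\ell_j-\zeta)}
$$

over $\zeta=\ell_k+\mathrm i\eta$ and take real parts. This gives $\langle HR\rangle=\frac12\langle I^2-R^2\rangle+O(\delta)$. Altogether,

$$
\langle I^2\rangle\le\mathcal F,\qquad\langle R^2\rangle\le\mathcal F/3,\qquad\langle HR\rangle=\mathcal F/3+O(\delta).\tag{S4}
$$

For any sequence $F$, antisymmetry also gives

$$
\langle(H-R)F\rangle=\frac1{2T^2}\sum_{i\ne j}\frac{F_i-F_j}{\ell_{ij}}\,\frac{\eta^2}{\ell_{ij}^2+\eta^2}.\tag{S5}
$$

**The error bound.** Take $F=R_i$ in (S2) and average over $i$. By (S4) and Cauchy–Schwarz, $\mathbb E\mathcal F\le K(\mathbb E\mathcal F)^{1/2}+K\delta$. Hence $\mathbb E\mathcal F\le K(1+\delta)$.

Now take $F=a_i-\alpha_i^\eta$. Since $\partial_{\ell_i}a_i=a_i$ and $|\partial_{\ell_i}\alpha^\eta_i|\le K\eta^{-2}$,

$$
q_T\,\mathbb E\langle(a-\alpha^\eta)^2\rangle=2\,\mathbb E\langle(H-R)b\rangle-2\,\mathbb E\langle(H-R)\alpha^\eta\rangle+O(\delta).
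$$

By (S3) and (S5), $\langle(H-R)b\rangle\le\eta\langle bI\rangle$. By (S5), $\langle(H-R)(\bar q+B)\rangle\ge0$. By (S4), $\langle(H-R)R\rangle\ge-K\delta$. Therefore

$$
\mathbb E\langle(a-\alpha^\eta)^2\rangle\le K(\eta+\delta).\tag{S6}
$$

Taking $\eta=T^{-1/3}$ gives the first claim. Clipping adds only an exponentially small error, by the bound on $\|A\|$.

**The limit law.** By [11], $\mu$ converges weakly, without loss of mass, to the measure with density $q\lambda\varrho(\lambda)$ at $\ell=\log\lambda$. For fixed $\eta$ the kernel $k_\eta$ is bounded and Lipschitz, so the empirical law of $\alpha^\eta$ has a deterministic limit. By (S6), these limits converge in quadratic Wasserstein distance as $\eta\to0$. Their limit $\nu_1$ is also the limit of the empirical laws of $a$ and $p$. Its mean is $\lim T^{-1}\operatorname{Tr}A=1$.

For three distinct indices, the cyclic sum of $\coth(\ell_{ij}/2)\coth(\ell_{ik}/2)$ is $1$, and that of $1/(\ell_{ij}\ell_{ik})$ is $0$. Thus $\langle B^2+4BH\rangle=\frac13(d/T)^3+O(1/T)$. Also $\langle B\rangle=\langle H\rangle=\langle R\rangle=0$, and $|\langle(H-R)B\rangle|\le K\eta\langle I\rangle$ by (S5). Taking $F=q_T\alpha_i^\eta$ in (S2) now gives

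$$
q_T^2\,\mathbb E\langle a\alpha^\eta\rangle=\bar q^{\,2}\frac dT+\frac13\Big(\frac dT\Big)^3+\frac43\,\mathbb E\mathcal F+O(\eta+\delta).
$$

Let $T\to\infty$ and then $\eta\to0$. The left side tends to $q^2m_1$. The quantity $\mathbb E\mathcal F$ tends to $\pi^2q^3\int\lambda^2\varrho^3$, which is finite by the bound on $\mathbb E\mathcal F$. Rearranging gives $q(m_1-1)=\mathfrak e$. ∎

### Step 2. Constructing the Gaussian vector

We prove Proposition 2. Let $L=\lfloor\log T\rfloor$, and cut the ordered eigenvalues into consecutive blocks of $L$ indices. Call a full block *tight* if its $\ell_i$ span at most $\Delta_0=L^2/T$.

A fixed bounded interval contains $O(T/L^2)$ blocks that are not tight. Since $\mu$ converges without loss of mass, only $o_{\mathbb P}(T)$ indices $i\le d$ lie outside tight blocks.

On a tight block $\mathsf b$, let $\xi_{\mathsf b}$ have the direction of $(y_i/\sqrt{\lambda_i})_{i\in\mathsf b}$ and an independent $\chi_L$-distributed length. Take the remaining $\xi_i$ to be independent standard normals. Since

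$$
y_i=\sqrt{T\lambda_i}\;u_i^\top C^{-1/2}v\quad(i\le d),\qquad y_i=0\quad(i>d),
$$

property 1 follows from the independence of $O$ and the sign symmetry of (S1).

**Property 2.** For weights $c_i$ depending only on $\Lambda$, the moments of a uniform unit vector give

$$
\mathbb E\Big[\sum c_iy_i^2\,\Big|\,X\Big]=\sum c_ia_i,\qquad
\operatorname{Var}\Big[\sum c_iy_i^2\,\Big|\,X\Big]\le2\|A\|^2\sum c_i^2.\tag{S7}
$$

On a tight block, the directions of $y_{\mathsf b}$ and $\xi_{\mathsf b}$ differ by $O(\Delta_0)$, and $p_i$ differs from its block mean $p_{\mathsf b}$ by $O(T^{2/3}\Delta_0)=o(1)$. By (S7),

$$
\mathbb E\Big[\big(|y_{\mathsf b}|-\sqrt{Lp_{\mathsf b}}\big)^2\Big|X\Big]\le\mathbb E\Big[\big||y_{\mathsf b}|^2-Lp_{\mathsf b}\big|\,\Big|X\Big]\le\sqrt{2L}\,\|A\|+\sum_{i\in\mathsf b}|a_i-p_i| .
$$

Also $\mathbb E(|\xi_{\mathsf b}|-\sqrt L)^2\le K$. By Proposition 1, the tight blocks contribute $o_{\mathbb P}(T)$ in total. The other indices contribute $o_{\mathbb P}(T)$ because there are $o_{\mathbb P}(T)$ of them.

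**Property 3.** Let $\Omega$ act by an independent Haar rotation on each tight block, and by the identity elsewhere. If $U$ is replaced by $U\Omega$, the construction gives an exactly standard Gaussian $\xi$, conditionally on $\Lambda$.

By data processing and convexity, $\mathbb E\log h_\Lambda(\xi)$ is at most the mean relative entropy of the law of $U$ with respect to that of $U\Omega$, at fixed $\Lambda$ and $\Omega$. By (S1), this equals

$$
\frac T2\,\mathbb E\sum_{\mathsf b\text{ tight}}\ \sum_{i\in\mathsf b}(\lambda_{\mathsf b}-\lambda_i)\,u_i^\top C^{-1}u_i
=\frac N2\,\mathbb E\sum_{\mathsf b\text{ tight}}\ \sum_{i\in\mathsf b}a_i\Big(\frac{\lambda_{\mathsf b}}{\lambda_i}-1\Big),
$$

where $\lambda_{\mathsf b}$ is the block mean. Each factor $\lambda_{\mathsf b}/\lambda_i-1$ is $O(\Delta_0)$, and their sum over a block is $O(L\Delta_0^2)$. Write $a_i=(a_i-p_i)+(p_i-p_{\mathsf b})+p_{\mathsf b}$. The entropy is then at most

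$$
KT^2\big(\Delta_0T^{-1/6}+\Delta_0^2T^{2/3}\big)=K\big(L^2T^{5/6}+L^4T^{2/3}\big)=o(T).\qquad∎
$$

**Transfer to $\mathbb P_1$.** We extend $\mathbb P_1=f(w)\mathbb P_0$ to the auxiliary variables. Since $w=Oy$, the likelihood ratio of $(\Lambda,y,\xi)$ is $\bar f(y)=\mathbb E_Of(Oy)$. This is the ratio of the densities of $|w|^2$ under the two hypotheses, evaluated at $|y|^2$.

Under $\mathbb P_1$, the variable $|w|^2$ has mean $T$ and variance $O(T)$. Its density is at most $KT^{-1/2}$, by Fourier inversion. Comparison with the $\chi^2_T$ density gives $\bar f\le K_M$ when $||y|^2-T|\le M\sqrt T$, and $\bar f\le e^{o(T)}$ when $|y|^2=T+o(T)$. In particular, for every event $E$ determined by $(\Lambda,y,\xi)$,

$$
\mathbb P_1(E)\le K_M\,\mathbb P_0(E)+K/M^2 .\tag{S8}
$$

### Step 3. Bounding the likelihood ratio below the threshold

We prove part (a) by a truncated second moment, a method used for spiked models in [17]. Put $\psi(r)=-\frac12\log(1-r^2)$.

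**An inequality.** Let $\nu$ be a law on $[0,\infty)$ with mean $1$ and second moment $m$, and let $0\le\sigma(p)<1$. With $r=\int p\sigma\,d\nu$, Jensen's inequality and Cauchy–Schwarz give

$$
r^{2k}\le\Big(\int p\sigma^kd\nu\Big)^2\le m\int\sigma^{2k}d\nu .
$$

Summing the series $\psi(r)=\sum_{k\ge1}r^{2k}/(2k)$, we obtain

$$
\int\psi(\sigma)\,d\nu\ \ge\ \psi(r)/m.\tag{S9}
$$

This inequality extends the condition $\beta\mathfrak e<1$ from small overlaps to all overlaps.

**A change of measure.** Let $c_1,\dots,c_T\in[0,K]$. Call $\xi$ *$\Delta$-balanced for $c$* if $|\sum_{i:c_i\ge x}(\xi_i^2-1)|\le\Delta$ for all $x$.

For $s\ge0$, define $\sigma_i\in[0,1)$ by $\sigma_i/(1-\sigma_i^2)=sc_i$. Under $\mathbb Q_s$, let the pairs $(\xi_i,\xi_i')$ be independent centered Gaussian pairs with unit variances and correlations $\sigma_i$. Direct calculation gives

$$
\log\frac{d\mathbb Q_0}{d\mathbb Q_s}=-\sum_i\psi(\sigma_i)+\frac s2\sum_ic_i\sigma_i(\xi_i^2+\xi_i'^2)-s\sum_ic_i\xi_i\xi_i' .
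$$

The weight $sc_i\sigma_i$ increases with $c_i$ and is at most $Ks^2$. If both vectors are $\Delta$-balanced, summation by parts therefore yields

$$
\log\frac{d\mathbb Q_0}{d\mathbb Q_s}\le-T\langle\psi(\sigma)\rangle+sT\big(\langle c\sigma\rangle-\langle c\xi\xi'\rangle\big)+Ks^2\Delta.\tag{S10}
$$

**Truncation.** Fix $M$, and let $\epsilon_T\to0$ slowly. Let $\mathcal G$ be the event on which the following hold.

- The empirical law of $p$ is within Lévy distance $\epsilon_T$ of $\nu_1$.
- $\langle(y-\sqrt p\,\xi)^2\rangle\le\epsilon_T$, $h_\Lambda(\xi)\le e^{\epsilon_TT}$, and $\xi$ is $\epsilon_TT$-balanced for $p$.
- $||y|^2-T|\le M\sqrt T$ and $\langle y^6\rangle\le M$.

The first two lines have $\mathbb P_0$-probability tending to one, by Propositions 1 and 2. For the density bound we use $\mathbb E(\log h_\Lambda)_+\le\mathbb E\log h_\Lambda+1$. For balance we use that a standard Gaussian vector fails to be $\epsilon T$-balanced with exponentially small probability. Also $\mathbb E_0\langle y^6\rangle\le K$. By (S8), $\limsup_T\mathbb P_1(\mathcal G^c)\to0$ as $M\to\infty$.

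Let $\tilde f(w)$ equal $f(w)$ if $D^{-1/2}w$ is $M\sqrt T$-balanced for $(1+\theta_t)$, and zero otherwise. By Kolmogorov's maximal inequality, this condition fails with $\mathbb P_1$-probability at most $2/M^2$.

Put $\mathcal L=\mathbb E_0[\tilde f(w)1_{\mathcal G}\mid\Lambda,O]$. Let $(y',\xi')$ be a conditionally independent copy of $(y,\xi)$ given $\Lambda$, with good event $\mathcal G'$. Then

$$
\mathbb E_0\mathcal L^2=\mathbb E\big[1_{\mathcal G\cap\mathcal G'}\Psi\big],\qquad \Psi:=\mathbb E_O\big[\tilde f(Oy)\tilde f(Oy')\big].
$$

Set $r=y\cdot y'/(|y||y'|)$. From now on, constants may depend on $M$.

**The contribution of the time profile.** We claim that, for fixed $r_1<1$, on $\mathcal G\cap\mathcal G'$,

$$
\Psi\le K\exp\big\{T(1-1/m_2+o(1))\,\psi(r)\big\}\qquad\text{if }|r|\le r_1.\tag{S11}
$$

Since $\tilde f$ is even, we may take $r\ge0$. Apply (S10) with $c_t=1+\theta_t$ to the pair $D^{-1/2}w$, $D^{-1/2}w'$, where $w=Oy$ and $w'=Oy'$. Choose $s$ so that $\langle c\sigma\rangle=r$. Then $s\le r/(\kappa(1-r^2))$, and $w\cdot w'=rT+O(r\sqrt T)$. By (S9), the right side of (S10) is at most $-T\psi(r)/\langle c^2\rangle+K\sqrt T\,r^2$.

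Now average over $O$. We find that $\Psi$ is at most the exponential of this bound, times a ratio of two densities of the $2\times2$ Gram matrix of $(w,w')$. The numerator is its density when $(D^{-1/2}w,D^{-1/2}w')\sim\mathbb Q_s$. The denominator is its density for two independent standard Gaussian vectors.

In the numerator, each pair $(w_t,w_t')$ has covariance at least $cI$. The characteristic function of the Gram matrix at a symmetric matrix $Y$ is thus bounded by $(1+c\|Y\|^2)^{-T/4}$, so the density is at most $KT^{-3/2}$.

In the denominator, the squared norms are independent $\chi_T^2$ variables. The cosine is independent of them, with density of order $\sqrt T(1-r^2)^{(T-3)/2}$. So on $\mathcal G\cap\mathcal G'$ the denominator is at least $cT^{-3/2}e^{-T\psi(r)}$. This proves (S11).

For all $r$, the formula for $f$ also gives $\Psi\le e^{K_0T}$, with $K_0$ depending only on $\kappa$.

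**The contribution of the data.** On $\mathcal G\cap\mathcal G'$ we have $r=\langle p\xi\xi'\rangle+o(1)$, and the conditional law of $(\xi,\xi')$ is at most $e^{o(T)}\mathbb Q_0$. Fix $x\in(0,1)$. Apply (S10) with $c=p$, and with $s$ chosen so that $\int p\sigma\,d\nu_1=x$. By (S9),

$$
\mathbb P\big(\mathcal G\cap\mathcal G',\ |r|\ge x\big)\le\exp\{-T\psi(x)/m_1+o(T)\}.\tag{S12}
$$

We also claim that for each $m>m_1$ there is $c_0>0$ such that

$$
\mathbb P\big(\mathcal G\cap\mathcal G',\ \langle y^2y'^2\rangle>m\big)\le e^{-c_0T}.\tag{S13}
$$

Let $\chi(x)=\min(x^2,k^2)$. The sixth-moment bound gives

$$
\langle y^2y'^2\rangle\le\langle\chi(y)\chi(y')\rangle+2M/k^2=\langle\chi(\sqrt p\,\xi)\chi(\sqrt p\,\xi')\rangle+2M/k^2+o(1).
$$

Under $\mathbb Q_0$, the last average has independent bounded terms and mean at most $m_1+o(1)$. Taking $k$ large and using Hoeffding's inequality proves (S13).

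**Conclusion.** The condition $\beta\mathfrak e<1$ is equivalent to $1-1/m_2<1/m_1$. Choose $c_1$ and $m$ with

$$
1-1/m_2<c_1<1/m<1/m_1 .
$$

Choose $r_1<1$ with $\psi(r_1)/m_1>K_0$. Choose $r_0>0$ so small that $c_1\psi(r_0)<c_0$, and that $c_1\psi(r)\le c_2r^2/2$ on $[-r_0,r_0]$ for some $c_2<1/m$. We split $\mathbb E_0\mathcal L^2$ into four parts.

- For $|r|>r_1$, the contribution is exponentially small, by (S12) and $\Psi\le e^{K_0T}$.
- For $r_0\le|r|\le r_1$, divide the range into finitely many short intervals. By (S11) and (S12), each contribution is exponentially small.
- For $|r|<r_0$ and $\langle y^2y'^2\rangle>m$, the contribution is exponentially small, by (S11) and (S13).
- In the remaining case, condition on $\Lambda$ and on the absolute values of all coordinates, which determine $\mathcal G\cap\mathcal G'$. By sign symmetry, $y\cdot y'$ is a Rademacher sum of variance at most $mT$. Hence $\mathbb P(|r|\ge x)\le2e^{-(1-o(1))Tx^2/(2m)}$. Since $\Psi\le Ke^{c_2Tr^2/2}$, this contribution is bounded.

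Thus $\mathbb E_0\mathcal L^2\le K_M$. The same decomposition gives $\mathbb E[1_{\mathcal G\cap\mathcal G'}r^2\Psi]\to0$.

For an invariant test $0\le\phi\le1$, Cauchy–Schwarz gives

$$
\mathbb E_1\phi\le(K_M\,\mathbb E_0\phi)^{1/2}+\mathbb P_1(\mathcal G^c)+2/M^2 .
$$

Letting $T\to\infty$ and then $M\to\infty$ proves the statement on tests.

For estimators, put $\mathcal M=\mathbb E_0[\tilde f(w)1_{\mathcal G}\,ww^\top/|w|^2\mid\Lambda,O]$. The truncated mean squared overlap is

$$
\mathbb E_0[\hat w^\top\mathcal M\hat w]\le(\mathbb E_0\operatorname{Tr}\mathcal M^2)^{1/2}=\big(\mathbb E[1_{\mathcal G\cap\mathcal G'}r^2\Psi]\big)^{1/2}\to0 .
$$

Removing the truncation as before proves (a). ∎

### Step 4. Computing the outlier

We prove part (b) and the Corollary. From (6), $z(1)=1$ and $z'(1)=-1+1/m_1+1/m_2$, which is negative when $\beta\mathfrak e>1$. As $g\to0$, we have $g\omega_1\to\nu_1((0,\infty))>0$ and $g\omega_2\to1$, so $z(g)\to-\infty$. Hence $z_{\max}>1$ and $0<g_*<1$.

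We use the following case of strong asymptotic freeness [18]. Let $G$ be a normalized GOE matrix. Let $Y$ be a deterministic symmetric matrix whose spectral law converges, and whose spectrum converges to the support of the limit. Then the norm of any polynomial in $(G,Y)$ converges almost surely to its norm in the reduced free product.

**Lemma 1.** *Let $0\le Y_1,Y_2\le K$ be deterministic, with limiting spectral laws $\mu_1,\mu_2$. Let $Q$ be Haar orthogonal. For all $\omega_1,\omega_2>0$,*

$$
\lambda_{\min}(QY_1Q^\top+Y_2)\ge\min_{k}\Big(\int\frac{\mu_k(dx)}{x+\omega_k}\Big)^{-1}-\omega_1-\omega_2-o_{\mathbb P}(1).
$$

*Proof.* Lower the quantile functions of $\mu_1$ and $\mu_2$ by a small shift, make them continuous, and set them to zero on the lowest quantiles. This gives continuous nondecreasing functions $h_1,h_2\ge0$ such that $QY_1Q^\top\ge h_1(G)$ and $Y_2\ge h_2(Y)$ with probability tending to one. Here $G$ is a GOE matrix sharing the ordered eigenvectors of $QY_1Q^\top$, and $Y$ commutes with $Y_2$ and has equally spaced eigenvalues in $[0,1]$. The new limiting laws can be taken arbitrarily close to $\mu_1,\mu_2$. By strong freeness, it suffices to prove the bound for free operators $y_1,y_2\ge0$.

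We follow Lehner [19]. On the free product Hilbert space, let $\Pi_k$ project onto the words that do not begin with the letter $k$. The space factorizes as $L^2(\mu_k)\otimes\operatorname{ran}\Pi_k$, with $y_k$ acting on the first factor and $\Pi_k$ projecting it onto the constants. Cauchy–Schwarz gives

$$
y_k+\omega_k\ge\Big(\int\frac{\mu_k(dx)}{x+\omega_k}\Big)^{-1}\Pi_k .
$$

Add the two inequalities and use $\Pi_1+\Pi_2\ge1$. ∎

**The bulk.** For $\delta>0$ we have $J\le((S+\delta)^{-1}+D^{-1})^{-1}$. Under $\mathbb P_0$, condition on $\Lambda$, apply Lemma 1 with $\omega_k=\omega_k(g)$, and let $\delta\to0$. Optimizing over $g$ gives $\|J\|\le1/z_{\max}+o_{\mathbb P}(1)$.

Under $\mathbb P_1$, the empirical law of $p$ still tends to $\nu_1$, by (S8). Given $(\Lambda,y,w)$, the matrix $O$ is uniform on $\{Oy=w\}$, because the density (2) depends on $O$ only through $w$. So $S=QS_0Q^\top$, where $S_0$ is fixed and $Q$ is Haar on the stabilizer of $w$. Apply Lemma 1 to the compressions of $(S+\delta)^{-1}$ and $D^{-1}$ to $w^\perp$. By interlacing, the second largest eigenvalue of $J$ satisfies

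$$
\lambda_2(J)\le1/z_{\max}+o_{\mathbb P}(1).\tag{S14}
$$

**The spectral measure of $w$.** Let $\tau=T^{-1}\operatorname{Tr}$ and $\varphi(Y)=w^\top Yw/|w|^2$. For continuous $h$, under $\mathbb P_1$,

$$
\varphi(h(S))\to\int p\,h(p)\,\nu_1(dp),\qquad\varphi(h(D))\to\int p\,h(p)\,\nu_2(dp).\tag{S15}
$$

The first limit follows from (S7), Proposition 1 and (S8). The second is the law of large numbers.

The next lemma is an instance of conditional freeness; see [20] for Haar unitaries fixing a vector.

**Lemma 2.** *Let $P_1=h_1(S)$ and $P_2=h_2(D)$, with $h_k$ continuous and $\int h_k\,d\nu_k=0$. Under $\mathbb P_1$, every nonempty alternating product satisfies, in probability,*

$$
\tau(P_{k_1}\cdots P_{k_n})\to0,\qquad\varphi(P_{k_1}\cdots P_{k_n})-\prod_j\varphi(P_{k_j})\to0 .
$$

*Proof.* Condition on $(\Lambda,y,w)$. The first claim is asymptotic freeness on $w^\perp$ [21], since compression is a perturbation of bounded rank.

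For the second, expand each factor in blocks along $\mathbb Rw\oplus w^\perp$. The term that stays in $\mathbb Rw$ is $\prod_j\varphi(P_{k_j})$. Every other term contains a factor

$$
\zeta^\top Q^{\pm1}Y_1Q^{\mp1}Y_2\cdots Y_lQ^{\epsilon}\zeta',\qquad l\ge0,
$$

with alternating exponents. Here $Q$ is Haar on $w^\perp$, the vectors $\zeta,\zeta'$ are fixed and bounded, and the $Y_j$ are fixed bounded matrices with $\tau(Y_j)\to0$.

Reveal the action of $Q$ one vector at a time, from the right, as in [22]. Suppose $Q^{\pm1}$ is applied to a vector that is asymptotically orthogonal to all vectors on which its action is already known. Up to $o_{\mathbb P}(1)$, the image $x$ is then uniform on a sphere of bounded radius and bounded codimension, given the past. Therefore $Y_jx$ is asymptotically orthogonal to every earlier vector. It is also asymptotically orthogonal to $x$, because $\tau(Y_j)\to0$. The induction thus continues, and the final image is asymptotically orthogonal to $\zeta$. ∎

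Fix a small $g$, put $z=z(g)<0$, and define

$$
I+P_1=g^{-1}S(I+\omega_1S)^{-1},\qquad I+P_2=g^{-1}D(I+\omega_2D)^{-1}.
$$

By (6), these matrices satisfy the hypothesis of Lemma 2. As $g\to0$, $\|P_1\|$ stays bounded and $\|P_2\|\to0$, so we may assume $\|P_1\|\|P_2\|\le1/2$.

For invertible $S$ we have Haagerup's factorization [23],

$$
(I+P_1)(S^{-1}+D^{-1}-z)(I+P_2)=g^{-1}(I-P_1P_2).
$$

Inverting it, and extending to singular $S$ by continuity, gives

$$
J(I-zJ)^{-1}=g\,(I+P_2)\sum_{n\ge0}(P_1P_2)^n\,(I+P_1).
$$

By (S15), $1+\varphi(P_k)\to(1-g)/(g\omega_k)$. Lemma 2 now yields

$$
\tau\big(J(I-zJ)^{-1}\big)\to g,\qquad
\varphi\big(J(I-zJ)^{-1}\big)\to\frac{g}{\frac{g(\omega_1+\omega_2)}{1-g}-1}=\frac{1-g}{1-z}.\tag{S16}
$$

These limits hold for an interval of $z$, and $0\le J\le1/\kappa$. So the spectral measures of $J$ under $\tau$ and $\varphi$ converge in probability to deterministic laws $\mu_J$ and $\nu_J$. With $\mathfrak g(z)=\int x(1-zx)^{-1}\mu_J(dx)$, analytic continuation gives

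$$
\int\frac{x\,\nu_J(dx)}{1-zx}=\frac{1-\mathfrak g(z)}{1-z}.\tag{S17}
$$

By (S14), $\mathfrak g$ is analytic off $[z_{\max},\infty)$. On $(0,g_*]$, the function $z(g)$ is real analytic and at most $1$. The identity $\mathfrak g(z(g))=g$ therefore extends from small $g$ to $g_*$, and $\mathfrak g(1)=g_*$.

By (S17), the only mass of $\nu_J$ above $1/z_{\max}$ is an atom of weight $1-g_*$ at $1$. By (S14), this atom is carried by the top eigenvalue alone. This proves (b). ∎

**Proof of the Corollary.** Consider any sequence of values of $p$ whose empirical laws tend to $\nu_1$, and any sequence of profiles from the family. Along a subsequence, (A3) holds with $\beta\mathfrak e\ge1+\gamma$. The bulk estimate above then keeps the median of $\|J_\theta\|$ over $O$ away from $1$.

It follows that there is $c>0$ such that, with $\mathbb P_0$-probability tending to one, all these conditional medians are at most $1-2c$. The function $O\mapsto\|J_\theta\|$ is $K$-Lipschitz in Frobenius norm, and we may take $O\in SO(T)$. By concentration on $SO(T)$, it exceeds its median by $c$ with probability at most $2e^{-c'T}$. A union bound controls the level. Uniform power follows from (b), again by passing to subsequences. ∎

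### Step 5. Optimality of the top eigenvector

We prove part (c). Let $\zeta=O(\sqrt{p_i}\,\xi_i)_i$. On $\mathcal G$ we have $|w-\zeta|^2=o(T)$, so $f(w)\le e^{o(T)}f(\zeta)$. Moreover, $\zeta$ lies in a shell $\mathcal S=\{||\zeta|^2-T|\le\epsilon_T'T\}$, with $1/T\le\epsilon_T'\to0$. Define

$$
\mathcal B=\{\zeta:(\hat w\cdot\zeta)^2\ge(1-g_*+\varepsilon/2)T\},\qquad
\mathcal Z(E)=\int_{E\cap\mathcal S}f\,d\mathcal N(0,S).
$$

The bound on $h_\Lambda$ gives, for every event $\mathcal H$ determined by $(\Lambda,O)$,

$$
\mathbb P_1(\mathcal G\cap\mathcal H,\ \zeta\in\mathcal B)\le e^{o(T)}\,\mathbb E_0[1_{\mathcal H}\mathcal Z(\mathcal B)].
$$

Averaging over $O$ gives $\mathbb E_0\mathcal Z(\mathbb R^T)\le\sup_{\mathcal S}\bar f\le e^{o(T)}$. It therefore suffices to find $\mathcal H$, with $\mathbb P_1(\mathcal H)\to1$, on which

$$
\mathcal Z(\mathcal B)\le e^{-cT}\mathcal Z(\mathbb R^T).\tag{S18}
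$$

Put $z_T=1/\|J\|-1/T$ and $V=J(I-z_TJ)^{-1}$. The top eigenvalue of $V$ is $T$, with eigenvector $w_J$. By Step 4, there is an event $\mathcal H$ with $\mathbb P_1(\mathcal H)\to1$ on which $z_T=1+o(1)$, and on which the other eigenvalues of $V$ are bounded and sum to $(g_*+o(1))T$.

On the range of $S$, the measure $f\,d\mathcal N(0,S)$ has density proportional to $\exp\{-\frac12\zeta^\top(J^{-1}-I)\zeta\}$, where the inverse is taken on that range. On $\mathcal S$ it is thus proportional to $\mathcal N(0,V)$, up to factors $e^{o(T)}$. Hence

$$
\frac{\mathcal Z(\mathcal B)}{\mathcal Z(\mathbb R^T)}\le e^{o(T)}\,\frac{\mathcal N(0,V)(\mathcal B\cap\mathcal S)}{\mathcal N(0,V)(\mathcal S)} .
$$

Write a sample from $\mathcal N(0,V)$ as $\sqrt T\,\xi_0w_J+\zeta_\perp$, with $\xi_0$ a standard normal independent of $\zeta_\perp$. Since $g_*<1$, we have $|\zeta_\perp|^2\le T$ with probability tending to one. Integrating over $\xi_0$ then bounds the denominator below by $c\,\epsilon_T'$.

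For each $\delta>0$, outside an event of probability $e^{-cT}$, we have $|\hat w\cdot\zeta_\perp|\le\delta\sqrt T$ and $|\zeta_\perp|^2\ge(g_*-\delta)T$. On $\mathcal S$, these two bounds imply

$$
|\hat w\cdot\zeta|\le\sqrt T\,\Big(\sqrt{1-g_*+\delta+\epsilon_T'}+\delta\Big).
$$

For small $\delta$ this excludes $\mathcal B$. So the numerator is exponentially small, and (S18) holds. Letting $T\to\infty$ and then $M\to\infty$ proves (c). ∎
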